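\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\textbf{Sharp uniform Gaussian approximation and exact strong rates for kernel regression in $q$-calculus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
For a covariate with a $q$-density, we find the exact order of the best Gaussian approximation, in supremum norm, of the Nadaraya--Watson and local polynomial estimators. With $\kappa>2$ moments and a bandwidth $h$ that does not oversmooth, this order is $N^{1/\kappa}(nh)^{1/\kappa-1/2}$, where $N=\min\{1/h,1/(1-q)\}$. The upper and lower bounds hold at every sample size and are uniform as $q\to1$, including $q=1$. We also obtain a law of the iterated logarithm and a Gumbel law for the maximal error, and the minimax rate as a function of $q$. These results correct and strengthen the limit theorems of Nkou and Melong.

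\begin{center}\textbf{R\'esum\'e}\end{center}
Lorsque la covariable admet une $q$-densit\'e, nous d\'eterminons l'ordre exact de la meilleure approximation gaussienne uniforme des estimateurs par polyn\^omes locaux. Nous obtenons aussi une loi du logarithme it\'er\'e, une loi de Gumbel et la vitesse minimax en fonction de $q$.

\medskip
\noindent\textbf{Keywords:} $q$-calculus, kernel regression, strong approximation, law of the iterated logarithm.

\noindent\textbf{2020 Mathematics Subject Classification:} 05A30, 60F17, 62G08, 62G20.

\section{Introduction}

In $q$-calculus the derivative becomes a difference quotient along a geometric progression of ratio $q$, and the integral becomes Jackson's series. Ordinary calculus is the limit $q\to1$. A $q$-density therefore describes a random variable on a lattice that is coarse far from the origin and accumulates at the origin. A kernel estimator averages many lattice points in one part of the support and sees a single point in another. Its limit theory has to cover both situations, and the boundary between them moves with $q$ and the bandwidth.

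Nkou and Melong \cite{NM} studied the Nadaraya--Watson estimator $\widehat r_n$ in this setting, building on earlier work on $q$-density estimation cited there. For fixed $q$ and $x$, three $q$-derivatives, bounded responses and convergent $nh_n^5$, their main theorem asserts a $q$-normal limit for $\sqrt{nh_n}(\widehat r_n(x)-r(x))$. They also state a uniform almost sure rate. That rate involves $\ln_qn$, which grows like $n^{1-q}$. Both statements need correction, because the Jackson integral is not translation invariant (Remark \ref{rem:NM}).

Outside $q$-calculus, root-$n$ normality at an atom goes back to Bierens \cite{Bi}. Schafgans and Zinde-Walsh \cite{SZ} prove normality at a fixed point for very general singular designs. Gaussian approximation of the whole error curve has been developed for absolutely continuous designs \cite{MS,Rio,CFF,CY}; see also \cite{CCK} for suprema and \cite{CMU} for couplings of Yurinskii type. For one covariate, \cite{CFF} obtains such an approximation for partitioning estimators under bandwidth conditions described there as seemingly minimal. For local polynomials, Cattaneo and Yu \cite{CY} obtain the rate $(nh)^{-1/3}$ up to logarithms in dimension one, and leave the optimality of their rates open.

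Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ in which $X$ has a $q$-density, and let
\[
r(x)=\E(Y\mid X=x).
\]
Our main result, Theorem \ref{th1}, gives asymptotic normality simultaneously at all points of the support, each with its own normalization. It needs one bounded $q$-derivative and $\kappa>2$ moments, and $q$ may vary with $n$. It comes with a matching lower bound, and hence with a necessary and sufficient bandwidth condition. To our knowledge the exact order is new even at $q=1$, where it equals $n^{1/\kappa}(nh)^{-1/2}$. For bounded errors and polynomial bandwidths, this replaces the exponent $1/3$ by any exponent below $1/2$. Theorems \ref{th2} and \ref{th3} then give the exact almost sure size of the uniform stochastic error and the minimax rate.

Section 2 collects the facts from $q$-calculus that are needed. Section 3 defines the estimators and the Gaussian process. Section 4 contains the assumptions and results, and Section 5 the proofs.

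\section{Preliminaries}

See \cite{KC} for background. For $0<q<1$ put
\[
S=\{0\}\cup\{\pm q^k:k\ge0\},\qquad \mu(\{t\})=(1-q)|t|\quad(t\in S).
\]
The Jackson integral is $\int_{-1}^1\phi(t)\,d_qt=\int_S\phi\,d\mu$. In \cite{NM} the real line is represented by $[-\nu,\nu]$ with $\nu=(1-q)^{-1/2}$; dividing the covariate by $\nu$ gives the present setting. For $q=1$, let $S=[-1,1]$ and let $\mu$ be Lebesgue measure.

For $0\le b\le1$, both $\mu([0,b])$ and $\mu([0,b))$ lie in $[qb,b]$. Hence
\begin{equation}\label{mass}
qb-a\le\mu((a,b])\le\mu([a,b])\le b-qa\qquad(0\le a\le b\le1).
\end{equation}
For a bandwidth $h\in(0,1]$ define, with $1/0=\infty$,
\[
\ell(x)=h+(1-q)|x|,\qquad N=\min\Big\{\frac1h,\frac1{1-q}\Big\},\qquad I_x=S\cap[x-h,x+h],
\]
\[
S^\circ=\{x\in S:(1-q)|x|\le h\}=S\cap[-Nh,Nh].
\]
The quantity $\ell(x)$ is the effective bandwidth at $x$. By (\ref{mass}) and the spacing of $S$,
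\begin{equation}\label{window}
\mu(I_x)\le2\ell(x)\quad(x\in\mathbb R),\qquad I_x=\{x\}\quad(x\in S\setminus S^\circ).
\end{equation}
For a function on $I_x$, let $\|\phi\|_V$ be the sum of its supremum norm and its total variation on $I_x$. This norm is submultiplicative. Functions on $I_x$ are extended by zero.

Write $[j]_q=1+q+\dots+q^{j-1}$, $[j]_q!=[1]_q\cdots[j]_q$ and $(t-x)_q^j=\prod_{i=0}^{j-1}(t-q^ix)$. For $q<1$ and $t\neq0$ let
\[
D_q\phi(t)=\frac{\phi(t)-\phi(qt)}{(1-q)t},
\]
and let $D_1$ be the usual derivative. For $q<1$ and an integer $s\ge1$, the class $\Sigma_q(s,B)$ consists of the functions $\phi$ on $S$ that are continuous at $0$, satisfy $|D_q^s\phi|\le B$ off $0$, and for which $D_q^j\phi$ has a limit at $0$ when $1\le j<s$. That limit is denoted $D_q^j\phi(0)$. The class $\Sigma_1(s,B)$ consists of the $s$ times differentiable functions with $|\phi^{(s)}|\le B$.

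\begin{Lemma}\label{taylor}
Let $\phi\in\Sigma_q(s,B)$, $x\in S$ and $T_x(t)=\sum_{j<s}D_q^j\phi(x)(t-x)_q^j/[j]_q!$. Then $|\phi(t)-T_x(t)|\le B|t-x|^s$ on $S$, and $\|\phi-T_x\|_V\le3Bh^s$ on $I_x$.
\end{Lemma}
\begin{proof}
If $\psi$ is continuous at $0$, telescoping over consecutive lattice points gives $|\psi(t)-\psi(t')|\le|t-t'|\sup|D_q\psi|$. The supremum is over the nonzero points of $S$ in the closed interval between $t$ and $t'$. For $q=1$ this is the mean value inequality.

Put $R=\phi-T_x$. Since $D_q(t-x)_q^j=[j]_q(t-x)_q^{j-1}$, we have $D_q^jR(x)=0$ for $j<s$, and $|D_q^sR|\le B$. Descending induction gives $|D_q^jR(t)|\le B|t-x|^{s-j}$. The cases $j=0,1$ give the two claims.
\end{proof}

We use the following theorem of Sakhanenko \cite{Sa85}; see also \cite{Sa06}. Let $\kappa>2$ and let $\xi_1,\dots,\xi_m$ be independent and centered. They can be realized together with independent centered normal variables $\gamma_i$ of the same variances so that
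\begin{equation}\label{sakh}
\E\max_{j\le m}\Big|\sum_{i\le j}(\xi_i-\gamma_i)\Big|^\kappa\le C_\kappa\sum_{i\le m}\E|\xi_i|^\kappa .
\end{equation}

\section{The $q$-kernel estimators and their Gaussian counterpart}

Let $X$ have law $P_X=f\,d\mu$, and let $P_n$ be the empirical law of $X_1,\dots,X_n$. Put $\varepsilon=Y-r(X)$, $\sigma^2(x)=\E(\varepsilon^2\mid X=x)$ and $g=rf$. The response may have a $q$-distribution, as in \cite{NM}, but this is not required.

Fix a degree $p\ge0$ and a kernel $K$, which may depend on $q$. Write $K_x(t)=K((x-t)/h)$. For $x\in S$, let $\widehat r_n(x)$ be the value at $x$ of a polynomial $P$ of degree at most $p$ that minimizes
\[
\sum_{i=1}^nK_x(X_i)\big(Y_i-P(X_i)\big)^2 .
\]
If this value is not unique, set $\widehat r_n(x)=0$. This is the usual local polynomial estimator \cite{Ts}. For $p=0$ it is the estimator $\sum_i Y_iK_x(X_i)/\sum_i K_x(X_i)$ of \cite{NM}.

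On polynomials of degree at most $p$, set $\langle P,Q\rangle_x=\int K_xPQ\,dP_X$ and $\|P\|_x^2=\langle P,P\rangle_x$. This form is singular when $I_x$ has at most $p$ points. Nevertheless, Proposition \ref{lin} provides a polynomial $Q_x$ with $\langle Q_x,P\rangle_x=P(x)$ for all $P$. The weight function and the smoothed regression function are
\[
w_x=K_xQ_x,\qquad r_h(x)=\int_{-1}^1w_x(t)g(t)\,d_qt .
\]
For $p=0$, simply $w_x=K_x/\int K_xf\,d\mu$.

We may take $X_i=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function of $X$, the $U_i$ are uniform on $(0,1)$, and the law of $\varepsilon_i$ given $U_i$ depends only on $X_i$. With $W$ a Brownian motion, define for $u\in[0,1]$
\begin{equation}\label{proc}
M_n(u)=\sum_{i\le n}\varepsilon_i\one_{\{U_i\le u\}},\quad A_n(u)=\sum_{i\le n}\one_{\{U_i\le u\}}-nu,\quad Z(u)=W\big(\E[\varepsilon^2\one_{\{U\le u\}}]\big).
\end{equation}
For a linear combination $\Psi$ of these processes and $\phi$ of bounded variation, let $\Psi[\phi]=\int_0^1\phi(F^{-1}(u))\,d\Psi(u)$. The integral is a finite sum over the jumps plus a Riemann--Stieltjes integral against the continuous part. Thus $M_n[\phi]=\sum_i\phi(X_i)\varepsilon_i$ and $A_n[\phi]=n\int\phi\,d(P_n-P_X)$.

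The approximating centered Gaussian process is
\[
G_h(x)=\sqrt{\ell(x)}\,Z[w_x],\qquad \E\, G_h(x)G_h(y)=\sqrt{\ell(x)\ell(y)}\int_{-1}^1w_xw_y\,\sigma^2f\,d_qt .
\]
A \emph{coupling} is a joint realization of the sample and $Z$ on a complete probability space. Its error is
\[
\Delta_n=\sup_{x\in S}\Big|\sqrt{n\ell(x)}\,\big(\widehat r_n(x)-r_h(x)\big)-G_h(x)\Big| .
\]

\section{Assumptions and results}

\subsection{Assumptions}

Fix $q_0\in(0,1)$, $B\ge2$, $\kappa>2$ and an integer $s$ with $1\le s\le p+1$. Unless stated otherwise, positive constants $c,C$ depend only on $q_0,B,\kappa,s,p$.

\begin{Assumption}\label{a1}
$q_0\le q\le1$ and $1/n\le h\le1$.
\end{Assumption}
\begin{Assumption}\label{a2}
$B^{-1}\le f\le B$ on $S$, and $r\in\Sigma_q(s,B)$.
\end{Assumption}
\begin{Assumption}\label{a3}
$\E(|\varepsilon|^\kappa\mid X)\le B$ almost surely.
\end{Assumption}
\begin{Assumption}\label{a4}
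$K$ vanishes outside $[-1,1]$, has total variation at most $B$, and satisfies $K(u)\ge B^{-1}(1-|u|)^B$ on $[-1,1]$.
\end{Assumption}

\begin{Remark}
No continuity of $f$ or $\sigma$ is assumed. In \cite{NM}, $f$ is bounded above and below, $f$ and $g$ have three $q$-derivatives, and $Y$ is bounded. Assumption \ref{a4} does not follow from the kernel condition of \cite{NM}, but it covers every kernel proposed there. Up to normalization, these are $(1-q^2u^2)^m$ on $[-1,1]$ and, for fixed $q$, the $q$-Gaussian kernel, which rescales to $\prod_{k\ge1}(1-q^{2k}u^2)$ on $[-1,1]$.
\end{Remark}

\subsection{Main results}

The first theorem determines how close the error curve is to a Gaussian process. Put
\[
\rho=N(nh)^{1-\kappa/2}.
\]

\begin{Theorem}\label{th1}
Let Assumptions \ref{a1} and \ref{a4} hold.
\begin{enumerate}
\item[(i)] For every law satisfying Assumptions \ref{a2} and \ref{a3}, we have $|r_h-r|\le Ch^s\one_{S^\circ}$ on $S$, and there is a coupling such that
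\[
\p(\Delta_n>\eta)\le C\,(\rho+Nh^{s\kappa})\,\eta^{-\kappa}\qquad\text{for all }\eta\in(0,1].
\]
\item[(ii)] For every $\eta\in(0,1]$ there is a law satisfying Assumptions \ref{a2} and \ref{a3} for which every coupling has
\[
\p(\Delta_n>\eta)\ge c\min\{1,\rho\,\eta^{-\kappa}\}.
\]
\end{enumerate}
\end{Theorem}

If $nh^{2s+1}$ stays bounded, then $Nh^{s\kappa}=O(\rho)$ and the two bounds match:
\[
\sup_{\text{laws}}\ \inf_{\text{couplings}}\ \p(\Delta_n>\eta)\asymp\min\{1,\rho\,\eta^{-\kappa}\},\qquad 0<\eta\le1 .
\]
In all cases $Nh^{s\kappa}\le h^{\kappa-1}$. So for any $q_n\in[q_0,1]$ and any $h_n\to0$ with $nh_n\ge1$, asymptotic normality in supremum norm holds uniformly over the model \emph{if and only if} $\rho\to0$. For fixed $q<1$ this condition is just $nh_n\to\infty$. For $q=1$ it is $n^{1-2/\kappa}h_n\to\infty$.

Evaluating at one point gives the corrected form of \cite[Theorem 1]{NM}. We record it for comparison; pointwise normality itself is known \cite{Bi,SZ}. Let
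\[
m_{j,i}(h)=\frac1h\int_{-1}^1(t/h)^jK(t/h)^i\,d_qt .
\]
These functions satisfy $m_{j,i}(qh)=m_{j,i}(h)$ for $h\le1$.

\begin{Corollary}\label{cor}
Fix $q<1$, $p=0$, and a law and kernel satisfying Assumptions \ref{a2}--\ref{a4}. Let $h_n\to0$ and $nh_n\to\infty$.
\begin{enumerate}
\item[(i)] For $x\in S\setminus\{0\}$, $\sqrt n(\widehat r_n(x)-r(x))$ converges in law to $\mathcal N\big(0,\sigma^2(x)/((1-q)|x|f(x))\big)$.
\item[(ii)] Suppose that $K$ is even, $\sigma$ is continuous at $0$, $f,g\in\Sigma_q(3,B)$ and $\sqrt{nh_n^5}\to c_*<\infty$. Then the L\'evy distance between the law of $\sqrt{nh_n}(\widehat r_n(0)-r(0))$ and
\[
\mathcal N\left(c_*\frac{D_q^2g(0)-r(0)D_q^2f(0)}{[2]_qf(0)}\,\frac{m_{2,1}(h_n)}{m_{0,1}(h_n)},\ \frac{\sigma^2(0)}{f(0)}\,\frac{m_{0,2}(h_n)}{m_{0,1}(h_n)^2}\right)
\]
tends to zero.
\end{enumerate}
\end{Corollary}

\begin{Remark}\label{rem:NM}
For independent real observations whose law is given by a Jackson integral, Theorems 1 and 3 of \cite{NM} do not hold as printed. Take $q=3/4$, constant $f$, the rectangular kernel and $h_n=n^{-1/5}$. After rescaling by $\nu$, the two examples below meet Assumptions 1--4 of that paper.

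First let $Y$ be a random sign independent of $X$. At $x\ne0$, Corollary \ref{cor} gives $\sqrt{nh_n}(\widehat r_n(x)-r(x))\to0$ in probability, whereas \cite{NM} asserts a nondegenerate limit. At $x=0$ the approximating variance is $h_n/h_n'$, where $h_n'$ is the largest power of $q$ not exceeding $h_n$. It oscillates between $1$ and $1/q$, so there is no limit law.

Next let $Y=X$, and let $x$ be the largest point of $S^\circ$. For small $h$ we have $qh<(1-q)x\le h$. Thus $I_x$ contains $qx$ and no point above $x$, and
\[
x-r_h(x)\ge(x-qx)\,\mu(\{qx\})/\mu(I_x)\ge q^3h/4 .
\]
By Theorem \ref{th1} the uniform error is at least of order $n^{-1/5}$ in probability. The rate stated in \cite[Theorem 3]{NM} is $n^{-17/80}$, which is smaller.

The proofs in \cite{NM} substitute $t=x-hu$ in a Jackson integral, and this substitution does not preserve the lattice.
\end{Remark}

The next theorem describes the maximal error for fixed $q$. Let
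\[
\tau_n(x)^2=\frac1n\int_{-1}^1w_x^2\,\sigma^2f\,d_qt,\qquad \tau_n^*=\sup_{x\in S}\tau_n(x).
\]
If $\inf\sigma>0$, Proposition \ref{lin} gives $\tau_n(x)\asymp(n\ell(x))^{-1/2}$ and $\tau_n^*\asymp(nh)^{-1/2}$.

\begin{Theorem}\label{th2}
Fix $q<1$, and a law and kernel satisfying Assumptions \ref{a2}--\ref{a4} with $\inf\sigma>0$. Suppose that $h_n\downarrow0$, that $nh_n$ is nondecreasing, and that $nh_n\ge(\log n)^\gamma$ for large $n$, where $\gamma>2/(\kappa-2)$.
\begin{enumerate}
\item[(i)] Almost surely,
\[
\limsup_{n\to\infty}\frac{\sup_{x\in S}|\widehat r_n(x)-r_{h_n}(x)|}{\tau_n^*\sqrt{2\log\log n}}=1 .
\]
In particular, $\sup_S|\widehat r_n-r|=O_{a.s.}\big(h_n^s+\sqrt{\log\log n/(nh_n)}\big)$.
\item[(ii)] Suppose also that $nh_n^{2s+1}=O(1)$, and put $m_n=2\log(1/h_n)/\log(1/q)$. For every real $y$,
\[
\p\Big(\sup_{x\in S}\frac{(\widehat r_n(x)-r(x))^2}{\tau_n(x)^2}\le2\log m_n-\log(\pi\log m_n)+2y\Big)\longrightarrow\exp(-e^{-y}).
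\]
\end{enumerate}
\end{Theorem}

The standardized maximum in (ii) grows like $\sqrt{2\log\log(1/h_n)}$, in place of the classical $\sqrt{2\log(1/h_n)}$ of Bickel and Rosenblatt \cite{BR}. No undersmoothing is needed.

The choice of an optimal bandwidth is left open in \cite[Remark 3]{NM}. The last theorem settles its order for the uniform loss.

\begin{Theorem}\label{th3}
Let $q_n\in[q_0,1]$ be arbitrary, let $\kappa>2+1/s$, and put
\[
\Lambda_n=1+\log\min\Big\{n,\frac1{1-q_n}\Big\},\qquad h_n=(\Lambda_n/n)^{1/(2s+1)} .
\]
Under Assumptions \ref{a2}--\ref{a4}, uniformly over the laws,
\[
\sup_S|\widehat r_n-r|=O_\p\big((\Lambda_n/n)^{s/(2s+1)}\big).
\]
Conversely, for large $n$ and every estimator $\widetilde r_n$, some law satisfying Assumptions \ref{a2} and \ref{a3} has
\[
\p\Big(\sup_S|\widetilde r_n-r|\ge c(\Lambda_n/n)^{s/(2s+1)}\Big)\ge1/10 .
\]
\end{Theorem}

At $q=1$ this is Stone's rate \cite{St}. For fixed $q<1$ the logarithm disappears.

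\subsection{Auxiliary results}

Two propositions carry the proofs. The first linearizes the estimator without inverting a moment matrix. Put
\[
|\Psi|_{(x)}=\sup\{|\Psi[\phi]|:\ \phi\text{ is defined on }I_x,\ \|\phi\|_V\le1\},\qquad d(x)=\frac{|A_n|_{(x)}}{n\ell(x)} .
\]

\begin{Proposition}\label{lin}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, for every $x\in S$ the polynomial $Q_x$ exists, $w_x$ is unique on $I_x$, and
\[
\|w_x\|_V\le\frac C{\ell(x)},\qquad \frac c{\ell(x)}\le\int w_x^2\,dP_X\le\frac C{\ell(x)},\qquad|r_h(x)-r(x)|\le Ch^s\one_{S^\circ}(x).
\]
There is a constant $c_0>0$ such that $d(x)\le c_0$ implies
\begin{equation}\label{lineq}
\Big|\widehat r_n(x)-r_h(x)-\frac1nM_n[w_x]\Big|\le C\,d(x)\Big(\frac{|M_n|_{(x)}}{n\ell(x)}+h^s\one_{S^\circ}(x)\Big).
\end{equation}
\end{Proposition}

The second extends (\ref{sakh}), with no loss of order, to the marked empirical process $M_n$. Given a finite partition of $[0,1]$ into intervals $[u_k,u_{k+1}]$ and weights $\omega_k\ge0$, write
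\[
|\Psi|_k=\sup_{u_k\le u\le u_{k+1}}|\Psi(u)-\Psi(u_k)|,\qquad \tn{\Psi}=\Big(\sum_k\omega_k|\Psi|_k^\kappa\Big)^{1/\kappa}.
\]

\begin{Proposition}\label{coup}
Let $(U_i,\varepsilon_i)$ be independent copies of $(U,\varepsilon)$, where $U$ is uniform, $\E(\varepsilon\mid U)=0$ and $\E|\varepsilon|^\kappa<\infty$. Define $M_n$ and $Z$ by (\ref{proc}). For every $n$, partition and choice of weights, there is a coupling with
\[
\E\tn{M_n-\sqrt nZ}^\kappa\le C_\kappa\,n\beta,\qquad \beta=\sum_k\omega_k\E\big[|\varepsilon|^\kappa\one_{\{u_k<U\le u_{k+1}\}}\big],
\]
where $C_\kappa$ depends only on $\kappa$.
\end{Proposition}

Sorting the errors by covariate, coupling their partial sums and summing by parts is an established method; see for example \cite{CFF}. Applied conditionally on the design, it yields a process with a random covariance, and removing that randomness costs a further error. We avoid this step by Poissonization, also a classical device. The new point is to Poissonize only half of the sample and to treat the remainder recursively.

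\section{Proofs}

\subsection{Technical lemmas}

Consider the nonempty blocks $J_k=S\cap[kh,(k+1)h)$, $k\in\mathbb Z$. Put $\ell_k=\ell(kh)$, $a_k=n\ell_k\ge1$ and $u_k=\p(X<kh)$. Outside the proof of Proposition \ref{coup}, the seminorms $|\cdot|_k$ refer to this partition. Write $k\sim x$ if $J_k$ meets $I_x$. There are at most three such $k$, and each satisfies $\ell_k/3\le\ell(x)\le3\ell_k$. By (\ref{window}), $\p(X\in J_k)\le C\ell_k$.

\begin{Lemma}\label{blocks}
For $\alpha>0$, $\sum_k\ell_k^{-\alpha}\le C_\alpha Nh^{-\alpha}$. Moreover, $|\Psi|_{(x)}\le C\sum_{k\sim x}|\Psi|_k$.
\end{Lemma}
\begin{proof}
At most $CN$ blocks meet $S^\circ$, and each has $\ell_k\ge h$. Other blocks exist only if $1-q>h$, and then $N=1/(1-q)$. Each of them contains a point $t$ with $h<(1-q)|t|\le2\ell_k$. Summing a geometric series bounds their contribution by $C_\alpha h^{-\alpha}/(1-q^\alpha)\le C_\alpha'Nh^{-\alpha}$.

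If $\phi$ is the indicator of a subinterval of $I_x$, then $|\Psi[\phi]|\le2\sum_{k\sim x}|\Psi|_k$. By the Jordan decomposition, any $\phi$ is a signed mixture of such indicators with total weight at most $C\|\phi\|_V$.
\end{proof}

\begin{Lemma}\label{mom}
Under Assumptions \ref{a1}--\ref{a3}, for $m\ge2$, $y>0$ and all $j,k$,
\[
\E|A_n|_k^m\le C_ma_k^{m/2},\qquad \E\big(|A_n|_j^\kappa|M_n|_k^\kappa\big)\le C(a_ja_k)^{\kappa/2},\qquad \p(|Z|_k>y)\le2e^{-y^2/(2v_k)},
\]
where $v_k=\E[\varepsilon^2\one_{\{X\in J_k\}}]\le C\ell_k$.
\end{Lemma}
\begin{proof}
The number $\nu_k$ of observations in $J_k$ is binomial with mean at most $Ca_k$, so $\E\nu_k^{m/2}\le C_ma_k^{m/2}$. Symmetrize $A_n$, condition on the $U_i$ and put them in increasing order. The inequalities of Doob and Khintchine give $\E|A_n|_k^m\le C_m\E\nu_k^{m/2}$.

The inequalities of Doob and Marcinkiewicz--Zygmund give $\E(|M_n|_k^\kappa\mid U_1,\dots,U_n)\le C\nu_k^{\kappa/2}$. The second bound follows by Cauchy--Schwarz. The third follows from the reflection principle.
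\end{proof}

\begin{Lemma}\label{poly}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, for $x\in S$ and polynomials $P,Q$ of degree at most $p$,
\[
|P(x)|+\|K_xP\|_V\le C\ell(x)^{-1/2}\|P\|_x,\qquad \|K_xPQ\|_V\le C\ell(x)^{-1}\|P\|_x\|Q\|_x .
\]
\end{Lemma}
\begin{proof}
By symmetry assume $x\ge0$. Put $\theta=q_0/2$, $\alpha=\theta^{2p+1}$ and $\delta=1/(4p+4)$. In the first two cases we construct intervals $\Gamma_0,\dots,\Gamma_p$.

\emph{Case 1: $x\le(1+\alpha)h$.} Let $b=\max(x,h/2)$ and $\Gamma_j=(\theta^{2j+1}b,\theta^{2j}b]$. By (\ref{mass}), $\mu(\Gamma_j)\ge\alpha h/2$. For $t\in\Gamma_j$ we have $t-x\le h/2$ and $x-t\le(1-\alpha)x\le(1-\alpha^2)h$.

\emph{Case 2: $x>(1+\alpha)h$ and $(1-q)x\le\delta h/2$.} Let $\Gamma_j=(x-(2j+1)\delta h,\,x-2j\delta h]$. These intervals lie within $h/2$ of $x$, and $\mu(\Gamma_j)\ge\delta h/2$ by (\ref{mass}).

In both cases $\ell(x)\le3h$, the intervals are at distance at least $ch$ from one another, and $K_x\ge c$ on them. Lagrange interpolation at a minimizer of $|P|$ in the closure of each $\Gamma_j$ gives
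\[
\sup_{|t-x|\le h}P(t)^2\le C\sum_j\inf_{\Gamma_j}P^2\le Ch^{-1}\|P\|_x^2 .
\]
The variation of $P$ on an interval is at most $2p$ times its supremum norm there. Both claims follow by submultiplicativity.

\emph{Case 3: $x>(1+\alpha)h$ and $(1-q)x>\delta h/2$.} Here $q<1$. Every $t\in I_x$ satisfies $t\ge\alpha x/(1+\alpha)$, so $\mu(\{t\})\ge c\ell(x)$. By (\ref{window}), $I_x$ has at most $C$ points. At each of them, $K_x(t)P(t)^2\le C\ell(x)^{-1}\|P\|_x^2$. Since $K\le B$ and $K_x(x)\ge1/B$, both claims follow.
\end{proof}

\subsection{Proof of Proposition \ref{lin}}

Write $\ell=\ell(x)$. By Lemma \ref{poly}, the functional $P\mapsto P(x)$ has norm at most $C\ell^{-1/2}$ for the seminorm $\|\cdot\|_x$. It therefore has a representer $Q_x$ with $\|Q_x\|_x\le C\ell^{-1/2}$. The same lemma shows that $w_x$ is unique on $I_x$ and that $\|w_x\|_V\le C/\ell$. The bounds on $\int w_x^2\,dP_X$ follow from (\ref{window}), the identity $\int w_x\,dP_X=1$ and Cauchy--Schwarz.

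Let $R=r-T_x$, with $T_x$ as in Lemma \ref{taylor}. By that lemma and (\ref{window}), $\|R\|_V\le Ch^s\one_{S^\circ}(x)$ on $I_x$. Since $\deg T_x\le p$, we have $r_h(x)-r(x)=\int w_xR\,dP_X$. This gives the bias bound.

Let $\langle P,Q\rangle_{n,x}=\int K_xPQ\,dP_n$. By Lemma \ref{poly},
\[
|\langle P,Q\rangle_{n,x}-\langle P,Q\rangle_x|=n^{-1}|A_n[K_xPQ]|\le Cd(x)\|P\|_x\|Q\|_x .
\]
Choose $c_0$ with $Cc_0\le1/2$ and assume $d(x)\le c_0$. The two seminorms are then equivalent, so evaluation at $x$ has an empirical representer $\widehat Q_x$. Put $\widehat w_x=K_x\widehat Q_x$. By the normal equations, every least squares polynomial $\widehat P$ satisfies
\begin{equation}\label{normal}
\widehat P(x)=\langle\widehat Q_x,\widehat P\rangle_{n,x}=\frac1n\sum_i\widehat w_x(X_i)Y_i .
\end{equation}
This value is therefore $\widehat r_n(x)$. For $P=\widehat Q_x-Q_x$,
\[
\tfrac12\|P\|_x^2\le\langle P,P\rangle_{n,x}=\langle Q_x,P\rangle_x-\langle Q_x,P\rangle_{n,x}\le Cd(x)\ell^{-1/2}\|P\|_x .
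\]
Hence $\|\widehat w_x-w_x\|_V\le Cd(x)/\ell$. Both weight functions reproduce $T_x$, so
\[
\widehat r_n(x)-r_h(x)-\frac1nM_n[w_x]=\frac1nM_n[\widehat w_x-w_x]+\frac1nA_n[\widehat w_xR]+\int(\widehat w_x-w_x)R\,dP_X .
\]
The first term is at most $Cd(x)|M_n|_{(x)}/(n\ell)$ in absolute value. Each of the others is at most $Cd(x)\|R\|_V$. This proves (\ref{lineq}). \qed

\subsection{Proof of Proposition \ref{coup}}

Constants in this proof depend only on $\kappa$. We have $\E\tn{M_1}^\kappa=\beta$. Brownian scaling and Jensen's inequality give $\E\tn{Z}^\kappa\le C\beta$. We may assume $\beta>0$.

\emph{Step 1: a Poisson sample.} Let $\Pi$ be Poisson with mean $\lambda$, independent of the observations. Cut each interval of the partition into finitely many cells of lengths $\delta_j\in(0,1/\lambda]$. Let $V_j$ and $b_j$ be the expectations of $\varepsilon^2$ and $|\varepsilon|^\kappa$ multiplied by the indicator that $U$ lies in cell $j$.

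The increments $\xi_j$ of $M_\Pi$ over the cells are independent and centered, with variances $\lambda V_j$. Let $\bar\xi_j$ be the sum of $|\varepsilon_i|$ over the sample points in cell $j$. It bounds both $|\xi_j|$ and the oscillation of $M_\Pi$ on the cell. The number $\Pi_j$ of these points is Poisson with mean $\lambda\delta_j\le1$, so $\E\Pi_j^\kappa\le C\lambda\delta_j$. Minkowski's inequality given $\Pi_j$, and H\"older's inequality, yield
\[
\E\bar\xi_j^\kappa\le\frac{b_j}{\delta_j}\,\E\Pi_j^\kappa\le C\lambda b_j,\qquad(\lambda V_j)^{\kappa/2}\le\lambda b_j(\lambda\delta_j)^{\kappa/2-1}\le\lambda b_j .
\]
Apply (\ref{sakh}) to the $\xi_j$, independently in each interval of the partition. Complete the resulting normal increments, by independent time-changed Brownian bridges, to a process $\sqrt\lambda Z'$ with $Z'$ distributed as $Z$. Its oscillation on cell $j$ has $\kappa$-th moment at most $C(\lambda V_j)^{\kappa/2}$. Adding the error at the cell endpoints and the oscillations within the cells gives
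\begin{equation}\label{pois}
\E\tn{M_\Pi-\sqrt\lambda Z'}^\kappa\le C\lambda\beta .
\end{equation}

\emph{Step 2: recursion.} Let $e_m$ be the infimum of $(\E\tn{M_m-\sqrt mZ}^\kappa)^{1/\kappa}$ over all couplings. It is finite, and $e_0=0$. Fix $n\ge1$, carry out Step 1 with $\lambda=n/2$, and put $R=(n-\Pi)_+$. Independently of Step 1, take for each $0\le m\le n$ a nearly optimal coupling of a sample of size $m$ with a copy $Z^{(m)}$ of $Z$. Let $M^{(m)}$ be the marked process of that sample.

If $\Pi\le n$, append the sample of size $R$ to the Poisson sample. If $\Pi>n$, keep the first $n$ observations. Given $\Pi$, the result is an independent sample of size $n$ with the right law.

Given all the variables of Step 1, the process $Z''=Z^{(R)}$ has the law of $Z$. It is therefore independent of them, and we may take $Z=(Z'+Z'')/\sqrt2$. Then
\[
M_n-\sqrt nZ=(M_\Pi-\sqrt\lambda Z')+(M^{(R)}-\sqrt RZ'')+(\sqrt R-\sqrt\lambda)Z''-(M_\Pi-M_n)\one_{\{\Pi>n\}} .
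\]
We bound the $L^\kappa$ norm of $\tn{\cdot}$ for each of the four terms.
\begin{itemize}
\item The first is at most $C(n\beta)^{1/\kappa}$, by (\ref{pois}).
\item The second can be made arbitrarily close to $(\E e_R^\kappa)^{1/\kappa}$.
\item The third is at most $C\beta^{1/\kappa}$. Indeed $|\sqrt R-\sqrt\lambda|\le|\Pi-\lambda|/\sqrt\lambda$, which is bounded in $L^\kappa$ for $\lambda\ge1/2$ and is independent of $Z''$.
\item The fourth is at most $\|(\Pi-n)_+\|_{L^\kappa}\,\beta^{1/\kappa}$, by Minkowski's inequality given $\Pi$. This is at most $C\beta^{1/\kappa}$, since $\E2^{\Pi-n}=(\sqrt e/2)^n\le1$.
\end{itemize}
Thus, for every $n\ge1$,
\[
e_n\le C(n\beta)^{1/\kappa}+(\E e_R^\kappa)^{1/\kappa}.
\]
Moreover $R\le n$, and
\[
\E R/n\le\E e^{-\Pi/n}=\exp\big(-\tfrac n2(1-e^{-1/n})\big)\le e^{-1/4}.
\]
Applying these bounds at each sample size up to $n$, the finite number $\Theta=\max_{1\le m\le n}e_m/m^{1/\kappa}$ satisfies $\Theta\le C\beta^{1/\kappa}+e^{-1/(4\kappa)}\Theta$. Hence $e_n\le C'(n\beta)^{1/\kappa}$, and some coupling has error at most twice this bound. \qed

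\subsection{Proof of Theorem \ref{th1}}

\emph{Part (i).} The bias bound is in Proposition \ref{lin}. By Lemma \ref{blocks},
\[
\sum_ka_k^{-\kappa/2}\le\sum_ka_k^{1-\kappa/2}\le C\rho .
\]
By Lemmas \ref{blocks} and \ref{mom}, the event $\{\sup_xd(x)\le c_0\}$ fails with probability at most $C\sum_ka_k^{-\kappa/2}\le C\rho$. On this event, Proposition \ref{lin} and Lemma \ref{blocks} give
\[
\Delta_n\le C\max_k\frac{|M_n-\sqrt nZ|_k}{a_k^{1/2}}+C\max_{|j-k|\le2}\frac{|A_n|_j|M_n|_k}{a_k^{3/2}}+Ch^s\max_{|k|\le N+2}\frac{|A_n|_k}{a_k^{1/2}} .
\]
Use Proposition \ref{coup} with $\omega_k=a_k^{-\kappa/2}$. The first term then has $\kappa$-th moment at most $C\sum_ka_k^{1-\kappa/2}\le C\rho$. By Lemma \ref{mom}, the $\kappa$-th moments of the other two are at most $C\sum_ka_k^{-\kappa/2}\le C\rho$ and $CNh^{s\kappa}$. Markov's inequality and $\eta\le1$ complete the proof of (i).

\emph{Part (ii).} Take $f=1/2$. Let
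\[
H=D\eta\sqrt{nh},\qquad\delta=\delta_0\min\{1,\rho\eta^{-\kappa}\},
\]
where the constants $D$ and then $\delta_0\le\min(1/2,D^{-\kappa})$ are chosen below. Given $X=t\in S^\circ$, let $Y=\pm H$ with probability $\delta/(2Nnh)$ each. In all other cases let $Y=0$. Then $r=r_h=0$ and $\E(|\varepsilon|^\kappa\mid X)\le D^\kappa\delta\eta^\kappa/\rho\le1$, so the assumptions hold.

By (\ref{mass}), $q_0Nh\le\p(X\in S^\circ)\le Nh$. Hence $n\p(Y\ne0)\in[q_0\delta,\delta]$. With probability at least $q_0\delta/2$, exactly one response $Y_i$ is nonzero. On that event put $x=X_i$. Since $K(0)>0$, the representer $\widehat Q_x$ exists and (\ref{normal}) holds. By Cauchy--Schwarz, $1=\langle\widehat Q_x,1\rangle_{n,x}^2\le\widehat Q_x(x)\langle1,1\rangle_{n,x}$. Therefore
\[
|\widehat r_n(x)|\ge\frac{K(0)H}{\sum_jK_x(X_j)} .
\]
Given the event, $i$ and $X_i$, each other $X_j$ has a law bounded by $2P_X$. Since $\ell(x)\le2h$ and $nh\ge1$, the denominator has conditional mean at most $Cnh$. So $\sqrt{n\ell(x)}\,|\widehat r_n(x)|\ge c_1D\eta$ with conditional probability at least $1/2$, where $c_1$ does not depend on $D$ or $\delta_0$. Take $D=3/c_1$.

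On the Gaussian side, $\sup|G_h|\le Ch^{-1/2}\max_k|Z|_k$. At most $CN$ of the variances $v_k$ are nonzero, and each is at most $ChH^2\delta/(Nnh)\le C'h\eta^2\delta/N$. Lemma \ref{mom} gives
\[
\p(\sup|G_h|>\eta)\le CNe^{-cN/\delta}\le C\delta^2 .
\]
Under any coupling, then, $\p(\Delta_n>\eta)\ge q_0\delta/4-C\delta^2$. For small $\delta_0$ this is at least $q_0\delta/8$. \qed

\subsection{Proof of Corollary \ref{cor}}

Here $N$ is bounded, so $\Delta_n\to0$ in probability. If $x\ne0$, then eventually $I_x=\{x\}$, $w_x(x)=1/\p(X=x)$ and $r_h(x)=r(x)$. This gives (i).

For (ii), put $\phi=g-r(0)f$. Lemma \ref{taylor} gives $\phi(t)=D_q\phi(0)t+D_q^2\phi(0)t^2/[2]_q+O(|t|^3)$. The measure $K_0\,d\mu$ is symmetric, and $m_{0,1}(h)\ge c$ by (\ref{mass}). Hence
\[
r_h(0)-r(0)=\frac{\int K_0\phi\,d\mu}{\int K_0f\,d\mu}=h^2\frac{D_q^2\phi(0)\,m_{2,1}(h)}{[2]_qf(0)\,m_{0,1}(h)}+o(h^2).
\]
Similarly, $\operatorname{Var}G_h(0)=\sigma^2(0)m_{0,2}(h)/(f(0)m_{0,1}(h)^2)+o(1)$. \qed

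\subsection{Proof of Theorem \ref{th2}}

Constants may now also depend on $q$ and $\inf\sigma$.

\emph{Part (i).} Let $\xi_i$ be independent, identically distributed and centered, with variance $v$, and let $\Phi$ be the standard normal distribution function. By (\ref{sakh}), for $y,z>0$,
\begin{align}
\p\Big(\max_{j\le m}\Big|\sum_{i\le j}\xi_i\Big|>y+z\Big)&\le2e^{-y^2/(2mv)}+Cmz^{-\kappa}\E|\xi_1|^\kappa,\label{up}\\
\p\Big(\sum_{i\le m}\xi_i>y-z\Big)&\ge1-\Phi\big(y/\sqrt{mv}\big)-Cmz^{-\kappa}\E|\xi_1|^\kappa.\label{low}
\end{align}
Put $L_n=\sqrt{2\log\log n}$ and $\delta_n=L_n/\sqrt{nh_n}$. Then $\delta_n\to0$ and $\delta_n\asymp\tau_n^*L_n$. For $t\in S\setminus\{0\}$ write $\pi_t=\p(X=t)\asymp|t|$, $M_{n,t}=M_n[\one_{\{t\}}]$ and $A_{n,t}=A_n[\one_{\{t\}}]$.

For $\lambda>1$ let $n_j=\lfloor\lambda^j\rfloor$, $H_j=h_{n_j}$ and $\beta_j=(n_jH_j)^{1-\kappa/2}$. The condition on $\gamma$ gives $\sum_j\beta_j<\infty$. If $\lambda\le2$ and $j$ is large, the monotonicity assumptions give $H_j\le h_n\le2H_j$ for $n_{j-1}<n\le n_j$.

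\emph{Step 1: reduction to atoms of size comparable to $h_n$.} Let $\psi(u)=u^{1/(2\kappa)}$ for $u\le1$ and $\psi(u)=u^{3/4}$ for $u\ge1$. With $\bar u=\max(u,1/u)$,
\[
\psi(u)^2/u\ge\bar u^{1/2},\qquad u\psi(u)^{-\kappa}\le\bar u^{-1/2},\qquad\psi(u)/(1+u)\le\bar u^{-1/(2\kappa)} .
\]
The summands of $M_{n,t}$ and $A_{n,t}$ have second and $\kappa$-th absolute moments at most $C|t|$. Take $\lambda=2$ and $u=|t|/H_j$. Apply (\ref{up}) with $m=n_j$ and $y=z=DL_{n_j}\sqrt{n_jH_j}\,\psi(u)$. The resulting probability is at most
\[
2\exp(-cD^2L_{n_j}^2\bar u^{1/2})+C\beta_j\bar u^{-1/2}.
\]
The values of $u$ form a geometric progression. For a large constant $D$, the sum over $t$ is thus at most $C(j^{-2}+\beta_j)$. Also $\ell(t)\ge c(h+|t|)$. By the Borel--Cantelli lemma, almost surely for large $n$ and all $t$,
\begin{equation}\label{env}
\frac{|M_{n,t}|+|A_{n,t}|}{n\ell(t)}\le C\delta_n\min\Big(\frac{|t|}{h_n},\frac{h_n}{|t|}\Big)^{1/(2\kappa)}.
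\end{equation}
The right side sums over $t$ to at most $C\delta_n$. We have $|M_n|_{(x)}\le\sum_{t\in I_x}|M_{n,t}|$, the same bound holds for $A_n$, and $\ell(t)\asymp\ell(x)$ on $I_x$. So (\ref{lineq}) gives
\begin{equation}\label{aslin}
\sup_x\big|\widehat r_n(x)-r_{h_n}(x)-n^{-1}M_n[w_x]\big|=O(\delta_n^2+\delta_nh_n^s)=o(\delta_n)\quad\text{a.s.}
\end{equation}
For $R>1$, (\ref{env}) also shows that the atoms with $|t|/h_n\notin[1/R,R]$ contribute at most $C\delta_nR^{-1/(2\kappa)}$ to $n^{-1}M_n[w_x]$, uniformly in $x$.

\emph{Step 2: upper bound.} Let $1<\lambda<2$ and $F_j=\{t\in S:H_j/R\le|t|\le2RH_j\}$. This set has bounded cardinality, and it contains the remaining atoms when $n_{j-1}<n\le n_j$. The vector
\[
\zeta_{n,j}=\big(M_{n,t}/(\sigma(t)\sqrt{\pi_t})\big)_{t\in F_j}
\]
is a sum of $n$ independent centered vectors. Each has identity covariance and $\kappa$-th moment at most $C_RH_j^{1-\kappa/2}$.

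Choose a set of unit vectors $a$, of cardinality bounded in $j$, such that $\|\zeta\|\le\lambda\max_a|a\cdot\zeta|$ for every $\zeta$. Apply (\ref{up}) to each $a\cdot\zeta_{n,j}$ with $m=n_j$, $y=\lambda L_{n_j}\sqrt{n_j}$ and $z=\sqrt{n_j}$. The probabilities are at most $2(\log n_j)^{-\lambda^2}+C_R\beta_j$, which is summable. Hence almost surely $\|\zeta_{n,j}\|\le\lambda^3L_n\sqrt n$ for large $j$ and $n_{j-1}<n\le n_j$. By Cauchy--Schwarz,
\[
\frac1n\Big|\sum_{t\in F_j}w_x(t)M_{n,t}\Big|\le\frac{\tau_n(x)\|\zeta_{n,j}\|}{\sqrt n}\le\lambda^3\tau_n^*L_n .
\]
Let $\lambda\downarrow1$ and $R\to\infty$ along sequences. With Step 1, the upper limit in (i) is at most $1$.

\emph{Step 3: lower bound.} Let $\lambda$ be a large integer and $\theta=1-1/\lambda$. Choose $x_j$ with $\tau_{n_j}(x_j)\ge\theta\tau_{n_j}^*$. Using the bandwidth $H_j$, put
\[
\xi_{j,i}=\frac{w_{x_j}(X_i)\varepsilon_i}{\sqrt{n_j}\,\tau_{n_j}(x_j)} .
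\]
These variables have variance $1$. By Proposition \ref{lin}, their $\kappa$-th absolute moment is at most $CH_j^{1-\kappa/2}$. The events
\[
\Big\{\sum_{n_{j-1}<i\le n_j}\xi_{j,i}>\theta L_{n_j}\sqrt{\theta n_j}-\sqrt{n_j}\Big\}
\]
are independent. By (\ref{low}) their probabilities are at least $1-\Phi(\theta L_{n_j})-C\beta_j$, and these numbers have infinite sum because $\theta<1$. So infinitely many of the events occur almost surely.

By (\ref{up}) and Borel--Cantelli, eventually $|\sum_{i\le n_{j-1}}\xi_{j,i}|\le2L_{n_j}\sqrt{n_{j-1}}+\sqrt{n_j}$. With (\ref{aslin}), the upper limit in (i) is at least $\theta(\theta^{3/2}-2\lambda^{-1/2})$. Let $\lambda\to\infty$.

\emph{Part (ii).} On $S\setminus S^\circ$ the bias vanishes and the windows are distinct singletons. There the standardized values of $G_{h_n}$ are independent standard normal variables, and their number is $m_n+O(1)$. Let $T_n$ be their largest absolute value. If $z>0$ and $z^2=2\log m_n-\log(\pi\log m_n)+2y$, then $2m_n(1-\Phi(z))\to e^{-y}$. Thus $\p(T_n\le z)\to\exp(-e^{-y})$.

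On $S^\circ$ the standardized bias is $O(\sqrt{nh_n^{2s+1}})=O(1)$. Only boundedly many blocks are involved there, so $\sup_{S^\circ}|G_{h_n}|=O_\p(1)$. Since $T_n\to\infty$ in probability, this region does not affect the maximum with probability tending to one.

Finally, Theorem \ref{th1} gives $\Delta_n=O_\p((nh_n)^{1/\kappa-1/2}+h_n^s)=o_\p(1/\log m_n)$. The supremum in (ii) therefore equals $T_n^2+o_\p(1)$. \qed

\subsection{Proof of Theorem \ref{th3}}

For large $n$ we have $n^c\le1/h\le n$. Hence $1+\log N\asymp\Lambda_n=nh^{2s+1}$.

\emph{Upper bound.} We have $\rho\le n(nh)^{-\kappa/2}\le n^{1-\kappa s/(2s+1)}\to0$. So $\Delta_n\to0$ in probability, uniformly over the laws, for the couplings of Theorem \ref{th1}. Moreover,
\[
\sup_S|\widehat r_n-r|\le Ch^s+(nh)^{-1/2}\Big(\Delta_n+C\max_k\sqrt h\,|Z|_k/\ell_k\Big).
\]
For $y\ge1$, Lemmas \ref{mom} and \ref{blocks} give
\[
\p\Big(\max_k\sqrt h\,|Z|_k/\ell_k>y\Big)\le2\sum_ke^{-cy^2\ell_k/h}\le Ce^{-cy^2/2}\sum_k\frac h{\ell_k}\le CNe^{-cy^2/2}.
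\]
The maximum is therefore $O_\p(\sqrt{\Lambda_n})$, and the total error is $O_\p(h^s)$.

\emph{Lower bound.} Choose a maximal $q_0h$-separated set $x_1,\dots,x_m$ in $S^\circ$ that contains the two extreme points of $S^\circ$. The windows $I_{x_j}$ cover $S^\circ$ and have $\mu$-measure at most $4h$. Hence $m\ge\max(2,q_0N/2)$ and $\log m\ge c\Lambda_n$.

Fix a smooth function $\phi$ with $0\le\phi\le1$, $\phi(0)=1$ and support in $(-q_0,q_0)$. Set $r_0=0$ and $r_j(t)=\delta h^s\phi((t-x_j)/h)$. These functions are at mutual distance at least $\delta h^s$ in supremum norm on $S$. Iterating the identity $D_q\psi(t)=\int_0^1\psi'(qt+u(1-q)t)\,du$ gives $|D_q^sr_j|\le\delta\sup|\phi^{(s)}|$. So $r_j\in\Sigma_q(s,B)$ for small $\delta$.

Take $f=1/2$ and $Y\in\{-1,1\}$ with conditional mean $r_j(X)$. Assumption \ref{a3} holds for large $n$. For small $\delta$, the Kullback--Leibler divergence of the $j$-th sample law from the $0$-th is at most
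\[
n\int r_j^2\,dP_X\le2\delta^2nh^{2s+1}=2\delta^2\Lambda_n\le\tfrac1{10}\log m .
\]
We now apply \cite[Theorem 2.5]{Ts}. It concerns $m+1\ge3$ hypotheses at mutual distance at least $2a$, whose divergences from the $0$-th are at most $\alpha\log m$ with $0<\alpha<1/8$. It states that, under one of them, any estimator errs by at least $a$ with probability at least
\[
\frac{\sqrt m}{1+\sqrt m}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log m}}\Big).
\]
For $\alpha=1/10$ this exceeds $1/10$. Taking $a=\delta h^s/2$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BR} P. J. Bickel and M. Rosenblatt. On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1 (1973), 1071--1095.

\bibitem{Bi} H. J. Bierens. Uniform consistency of kernel estimators of a regression function under generalized conditions. \emph{J. Amer. Statist. Assoc.} 78 (1983), 699--707.

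\bibitem{CFF} M. D. Cattaneo, M. H. Farrell and Y. Feng. Large sample properties of partitioning-based series estimators. \emph{Ann. Statist.} 48 (2020), 1718--1741.

\bibitem{CMU} M. D. Cattaneo, R. P. Masini and W. G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795, 2026.

\bibitem{CY} M. D. Cattaneo and R. R. Yu. Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191, 2024.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42 (2014), 1564--1597.

\bibitem{KC} V. Kac and P. Cheung. \emph{Quantum Calculus}. Springer, 2002.

\bibitem{MS} Y. P. Mack and B. W. Silverman. Weak and strong uniform consistency of kernel regression estimates. \emph{Z. Wahrsch. Verw. Gebiete} 61 (1982), 405--415.

\bibitem{NM} E. D. D. Nkou and F. Melong. Asymptotic normality and strong consistency of kernel regression estimation in $q$-calculus. arXiv:2503.07088, 2025.

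\bibitem{Rio} E. Rio. Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98 (1994), 21--45.

\bibitem{Sa85} A. I. Sakhanenko. Estimates in an invariance principle (in Russian). \emph{Trudy Inst. Mat.} 5, Nauka, Novosibirsk, 1985, 27--44.

\bibitem{Sa06} A. I. Sakhanenko. Estimates in the invariance principle in terms of truncated power moments. \emph{Siberian Math. J.} 47 (2006), 1113--1127.

\bibitem{SZ} M. Schafgans and V. Zinde-Walsh. Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750, 2026.

\bibitem{St} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10 (1982), 1040--1053.

\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
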